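# Stable zigzags of Barzilai–Borwein steps and the complexity of the manifold inexact augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold inexact augmented Lagrangian method (MIALM) of Deng and Peng smooths each subproblem by a Moreau envelope and solves it with Barzilai–Borwein (BB) steps. We show that the envelope can cancel the benefit of these steps: next to a smoothed kink, the iterates are attracted to a zigzag with short steps. This holds for the long, short, alternating and adaptive BB rules, with a monotone or nonmonotone Armijo test of constant at most $1/10$ and with safeguards that leave the BB step unchanged.

On a two-variable lasso subproblem with condition number $\kappa$, the expected number of steps from a uniformly random start in a square is $\Omega(\kappa)$, provided the first step lies in a range that includes the inverse Lipschitz constant.

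For the full method, with penalty factor $\sigma$, tolerances $\epsilon_0q^k$ and backtracking factor at most $1/2$, we prove the worst-case lower bound $\Omega(\epsilon^{-\max\{2+\vartheta,\,1+2/\vartheta\}})$, where $\vartheta=\log\sigma/\log(1/q)$. It holds with high probability from a random start on a sphere of radius and dimension polynomial in $1/\epsilon$. The exponent is at least 3. It is exact if the line search is monotone, the penalty grows at every iteration and the lower step safeguard is of the order of the inverse penalty.

*Keywords:* nonsmooth Riemannian optimization; augmented Lagrangian method; Moreau envelope; Barzilai–Borwein method; lower complexity bound.

## 1. Introduction

Sparse principal component analysis (SPCA) and the computation of compressed modes lead to problems of the form

$$\min_{X\in\mathcal M}\ F(X):=f(X)+g(\mathcal AX).\tag{1.1}$$

Here $\mathcal M$ is a submanifold of a Euclidean space $\mathbb E$, $f$ is smooth, $g:\mathbb R^m\to\mathbb R$ is convex and $\mathcal A$ is linear.

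Deng & Peng (2023) proposed MIALM for (1.1) and proved that its cluster points are KKT points. The method rests on two choices. A Moreau envelope makes each subproblem continuously differentiable, and a Riemannian BB method solves it.

With penalty $\rho$, the Lipschitz constant of the subproblem gradient grows like $\rho$, so the standard bound for gradient descent is $O(\rho\epsilon^{-2})$. Taking $\rho\asymp1/\epsilon$ gives the bound $O(\epsilon^{-3})$ known for variants of MIALM. BB steps are used in the hope of doing much better. On quadratics in two variables, for example, they converge superlinearly from almost every start. We ask whether this advantage survives the Moreau envelope, and show that in general it does not.

Our contributions are as follows. They concern the BB rules (R1)–(R4) of Section 4, with Armijo constant at most $1/10$ and sufficiently wide step safeguards.

1. We identify an oscillation with short steps that attracts the BB iterates and passes every line search test. It survives perturbations of the gradient field of fixed relative size (Theorem 5.4).

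2. For geometric tolerances and backtracking factor at most $1/2$, we prove that MIALM needs $\Omega(\epsilon^{-3})$ gradient steps in the worst case, whatever the penalty and tolerance ratios. This holds with high probability from a random start on a large sphere. We find the exact exponent for the monotone version specified in Corollary 5.7.

3. For a stated range of first steps, we prove an $\Omega(\kappa)$ average-case bound on a two-variable lasso subproblem (Theorem 6.1). We also show that the trap occurs in SPCA with three variables (Theorem 6.2).

*Notations:* $\operatorname{grad}$ is the Riemannian gradient, and $\operatorname{Proj}_X$ is the orthogonal projection onto $T_X\mathcal M$. We write $[t]_w$ for the projection of $t\in\mathbb R$ onto $[-w,w]$.

*Organization:* Section 2 discusses earlier work, and Section 3 collects preliminaries. Section 4 specifies the method. Section 5 proves the trapping theorem and the complexity bounds. Section 6 treats two test problems, and Section 7 concludes.

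## 2. Related works

### 2.1 *Complexity of methods for problem (1.1)*

Deng *et al.* (2024) and Xu *et al.* (2024) proved $O(\epsilon^{-3})$ bounds for manifold augmented Lagrangian methods with gradient descent as the inner solver. Si *et al.* (2026) obtained $O(\epsilon^{-2})$ for a Riemannian ADMM, under an assumption that excludes the entrywise $\ell_1$ norm on Stiefel manifolds with at least two columns. Zhou *et al.* (2021) replaced the inner solver by a semismooth Newton method. These results do not determine what BB steps gain.

### 2.2 *The BB method*

Barzilai & Borwein (1988) introduced their steps and proved R-superlinear convergence on two-dimensional quadratics. Dai & Liao (2002) proved R-linear convergence on strictly convex quadratics of any dimension.

The worst asymptotic factor on quadratics is $(\kappa-1)/(\kappa+1)$ (Yang & Yuan, 2026; see also Li & Sun, 2021). It is attained on a steepest descent zigzag. That orbit is unstable, so it gives no information about typical starts. Li *et al.* (2026) used an attracting cycle to construct open sets of quadratics and starts, in every dimension $n\ge4$, on which the long step without line search is not superlinear.

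Beyond quadratics, Burdakov *et al.* (2019) gave a strongly convex function of one variable on which the BB method without line search has a four-cycle. Our cycle for the short step is of the same type. We couple it to a second variable, whose descent makes the line search accept it. Asl & Overton (2020) studied zigzagging across a kink for the gradient method with an Armijo–Wolfe search.

To our knowledge, no earlier result gives an $\Omega(\kappa)$ bound for typical starts of a BB method with line search.

## 3. Preliminaries for Riemannian optimization

Let $\mathcal R$ be a retraction and $\mathcal T$ a vector transport on $\mathcal M$, which carries the induced metric.

**Assumption 3.1** There is $\beta\ge0$ such that, for all $X\in\mathcal M$, $U,V\in T_X\mathcal M$ and $t\in[0,1]$,

$$\Big\|\frac{d}{dt}\mathcal R_X(tU)-U\Big\|\le\beta\|U\|^2,\qquad\|\mathcal T_UV-V\|\le\beta\|U\|\|V\|.$$

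A Euclidean space has $\beta=0$. On the sphere $\|X\|=R$ we retract by normalization and transport by projection. With $w=1+t^2\|U\|^2/R^2$,

$$\frac{d}{dt}\mathcal R_X(tU)=w^{-3/2}\big(U-t\|U\|^2X/R^2\big),\qquad 1-w^{-3/2}\le2\|U\|/R.$$

The transport error is at most $|\langle U,V\rangle|/R$. Hence $\beta=3/R$ is admissible.

The Moreau envelope of $g$ is $M_\rho(u)=\min_Y\{g(Y)+\frac\rho2\|Y-u\|^2\}$. It is convex and has a $\rho$-Lipschitz gradient. For $g(Y)=\sum_iw_i|Y_i-b_i|$,

$$(\nabla M_\rho(u))_i=[\rho(u_i-b_i)]_{w_i}.\tag{3.1}$$

**Definition 3.2** A point $X\in\mathcal M$ is an *$\epsilon$-KKT point* if there are $Y,Z$ with

$$-Z\in\partial g(Y),\qquad\|\operatorname{Proj}_X(\nabla f(X)-\mathcal A^*Z)\|\le\epsilon,\qquad\|\mathcal AX-Y\|\le\epsilon.$$

## 4. The MIALM with BB steps

### 4.1 *The outer iteration*

Start from $X^0\in\mathcal M$, $Y^0=\mathcal AX^0$ and $\bar Z^0=0$. Iteration $k$ runs the inner solver from $X^k$ on

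$$\psi_k(X)=f(X)+M_{\rho_k}(\mathcal AX-\bar Z^k/\rho_k).$$

The point $X^{k+1}$ is the first inner iterate, possibly $X^k$ itself, with $\|\operatorname{grad}\psi_k\|\le\epsilon_k$. Then

$$Y^{k+1}=\operatorname{prox}_{g/\rho_k}(\mathcal AX^{k+1}-\bar Z^k/\rho_k),\qquad Z^{k+1}=\bar Z^k-\rho_k(\mathcal AX^{k+1}-Y^{k+1}),$$

and $\bar Z^{k+1}$ is the projection of $Z^{k+1}$ onto a fixed box. Note that

$$-Z^{k+1}=\nabla M_{\rho_k}(\mathcal AX^{k+1}-\bar Z^k/\rho_k)\in\partial g(Y^{k+1}).\tag{4.1}$$

The penalty is kept if

$$\|\mathcal AX^{k+1}-Y^{k+1}\|_\infty\le\tau\|\mathcal AX^k-Y^k\|_\infty,\tag{4.2}$$

and is multiplied by $\sigma$ otherwise. Our results also cover the variant that multiplies it by $\sigma$ at every iteration.

### 4.2 *The inner solver*

Inner iterates carry subscripts. For an objective $\psi$, put $G_j=\operatorname{grad}\psi(X_j)$. The step $\alpha_j$ is the first of $\bar\alpha_j,\omega\bar\alpha_j,\omega^2\bar\alpha_j,\dots$ for which $X_{j+1}=\mathcal R_{X_j}(-\alpha_jG_j)$ satisfies

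$$\psi(X_{j+1})\le\Lambda_j-\gamma\alpha_j\|G_j\|^2.\tag{4.3}$$

Thus the trial step $\bar\alpha_j$ is itself tested first, as in Iannazzo & Porcelli (2018). We assume throughout that

$$0<\gamma\le1/10,\qquad \Lambda_0=\psi(X_0),\qquad \Lambda_j\ge\psi(X_j).$$

This covers the monotone test $\Lambda_j=\psi(X_j)$ and the usual nonmonotone tests.

The first trial step is $\bar\alpha_0=\alpha_{\rm init}$. With $\mathcal T$ the transport along step $j$, let

$$u_j=-\alpha_j\mathcal TG_j,\quad y_j=G_{j+1}-\mathcal TG_j,\quad t^L=\frac{\|u_j\|^2}{\langle u_j,y_j\rangle},\quad t^S=\frac{\langle u_j,y_j\rangle}{\|y_j\|^2}.$$

If $\langle u_j,y_j\rangle\le0$, then $\bar\alpha_{j+1}=\alpha_{\max}$. Otherwise $\bar\alpha_{j+1}=\min\{\alpha_{\max},\max\{\alpha_{\min},t\}\}$, where $t\in[t^S,t^L]$ is given by one of the following rules.

- **(R1)** $t=t^S\varphi(t^L/t^S)$, where $\varphi$ is $C^1$, concave, increasing and unbounded, with $1\le\varphi(r)\le r$. This includes the long step $t^L$. It also includes arithmetic and geometric means that give $t^L$ positive weight.
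- **(R2)** $t=t^S$.
- **(R3)** $t^L$ and $t^S$ alternately, in either order (Wen & Yin, 2013).
- **(R4)** $t=t^S$ if $t^S/t^L<\nu$, and $t=t^L$ otherwise, for a fixed $\nu\in(0,1)$ (Zhou *et al.*, 2006).

## 5. Complexity analysis

### 5.1 *A scalar model*

Let $J=[-\frac1{10},-\frac1{20}]$. Let $\chi:\mathbb R\to[-1,1]$ equal $-1$ to the left of $J$ and $1$ to the right of $J$, and put

$$p(\xi)=\xi+\chi(\xi).$$

The function $p$ models the derivative across a narrow valley whose floor contains a smoothed kink. The derivative along the valley is a constant $s\ge2$, chosen according to the rule:

- For (R1), $s=2\sqrt{r_*-1}$, where $\varphi(r_*)=2$. For the long step this gives $s=2$.
- For (R2) and (R3), $s=2$.
- For (R4), we fix $s\ge2$ with $9/(9+s^2)<\nu$.

**Definition 5.1** Write $p_j=p(\xi_j)$, and let $h_j=(p_{j+1}-p_j)/(\xi_{j+1}-\xi_j)$ be the chord slope. A *$\zeta$-orbit* is a finite list $\xi_0,a_0,\xi_1,a_1,\dots$ with two properties. First,

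$$|\xi_{j+1}-\xi_j+a_jp_j|\le\zeta.\tag{5.1}$$

Second, $a_{j+1}$ results from applying the rule to numbers $a^L\ge a^S>0$ satisfying

$$\Big|\frac{a^Lh_j}{1+s^2/p_j^2}-1\Big|\le\frac{\zeta}{|p_j|},\qquad|a^Sh_j-1|\le\frac{\zeta}{|p_j|}.\tag{5.2}$$

The line search will be controlled by

$$Q(a,p)=\Big(\frac78-\frac a2\Big)p^2-2|p|+\frac72.$$

This function is positive in each of the three regions

$$a\le\tfrac{11}{10};\qquad a\le\tfrac74,\ |p|\le\tfrac85;\qquad a\le\tfrac52,\ |p|\le\tfrac{13}{10}.\tag{5.3}$$

In the first region the discriminant is negative. In the other two it suffices to substitute the upper bounds. Finally, let $I=[\frac1{100},\frac{99}{100}]\cup\{1\}$.

**Lemma 5.2** There are $\zeta>0$ and $C_0\ge10$, depending only on the rule, such that every $\zeta$-orbit with $|\xi_0|\ge C_0$ and $a_0\in I$ satisfies

$$\xi_j\notin J,\qquad|\xi_j|\le|\xi_0|,\qquad Q(a_j,p_j)>0,\qquad\tfrac18\le a_j\le\tfrac52\ \ (j\ge1).$$

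*Proof.* Here $o(1)$ denotes a quantity that tends to zero uniformly as $\zeta\to0$ and $C_0\to\infty$. Two points on the same side of $J$ have $h_j=1$. Two points on opposite sides have $h_j=1+2/|\xi_{j+1}-\xi_j|$.

*Entry.* Let $\varsigma=\operatorname{sign}\xi_0$. If $a_0=1$, then $\xi_1=-\varsigma+o(1)$. Otherwise $|\xi_0|/100-2\le\varsigma\xi_1\le|\xi_0|$, so $h_0=1$. Then $a_1=1+O(\zeta/|p_0|+p_0^{-2})$, and

$$\xi_2=\xi_1-p_1+o(1)=-\varsigma+o(1).$$

In both cases there is $i\in\{0,1\}$ with $|\xi_i|\to\infty$ and $\xi_{i+1}=-\varsigma+o(1)$. By (5.2), $a_{i+1}=1+o(1)$, and so $\xi_{i+2}=\varsigma+o(1)$. These steps lie in the first region of (5.3).

We have therefore reached a pair of consecutive points within $o(1)$ of $(-1,1)$ or $(1,-1)$. By continuity, any fixed finite piece of an error-free orbit that avoids $J$ is followed up to $o(1)$. It remains to find, for each rule, a trapping set with a positive margin.

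*Rule (R1).* Near these two pairs the signs alternate. Without errors, three consecutive moduli $B,B',B''$ satisfy

$$B''=\varphi\Big(1+\frac{s^2}{(1+B)^2}\Big)(1+B')\frac{B+B'}{B+B'+2}-B'.$$

The point $B=B'=1$ is fixed, and its step is $1$. The linearization there is

$$\delta B''=\tfrac12\,\delta B'+(\tfrac12-\theta)\,\delta B,\qquad\theta=(r_*-1)\varphi'(r_*).$$

Since $\varphi$ is concave and unbounded, $0<\theta\le1$. Both roots of $z^2-z/2+\theta-1/2$ therefore lie in the open unit disc.

In a suitable norm, $(B,B')\mapsto(B',B'')$ is thus a contraction on a small ball around $(1,1)$. Choose the ball so that all its steps lie in $[0.95,1.05]$. For small $\zeta$ the ball remains invariant under the errors, which are $O(\zeta)$.

*Rules (R2) and (R4).* Without errors, a short step moves to the zero of the chord through the last two points. If both lie to the right of $J$, this zero is $-1$. If both lie to the left, it is $1$. For a right point $b$ and a left point $-B$, it is

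$$\frac{b-B}{b+B+2}.\tag{5.4}$$

The two possible orbits therefore continue as

$$-1,\ 1,\ 0,\ -1,\ -\tfrac13\qquad\text{and}\qquad1,\ -1,\ 0,\ -\tfrac13,\ -\tfrac17,\ 1,\ \tfrac3{11}.$$

Both avoid $J$. Both end in the interior of the set of pairs

$$\big\{\pm(B,b):\ |B-1|\le\tfrac1{100},\ \tfrac18\le b\le\tfrac12\big\}.$$

Two steps take $\pm(B,b)$ to $\mp(1,b')$, where $b'=(1-b)/(3+b)\in[\frac17,\frac7{25}]$. So this compact set is mapped into its interior, and it is invariant for small $\zeta$. All error-free steps lie in $[\frac17,1]$.

Along these orbits $|p_j|<5/2$. By the choice of $s$, rule (R4) always selects the short step, so it is covered too.

*Rule (R3).* A long step interchanges $(-1,1)$ and $(1,-1)$, so we may assume that a short step comes next. The two possible orbits continue as

$$-1,\ 1,\ 0,\ -2\qquad\text{and}\qquad1,\ -1,\ 0,\ -\tfrac23.$$

Consider a pair $\pm(b,-B)$ on opposite sides of $J$, with a short step next. By (5.4), this step gives the point $\mp b'$ below. If that point is on the same side as $\mp B$, the following long step equals $1+4/(1+B)^2$. It produces the pair $\mp(b',-B')$, where

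$$b'=\frac{B-b}{B+b+2},\qquad B'=1+\frac8{(1+B)(B+b+2)}.$$

This map sends $(0,2)$ to $(\frac12,\frac53)$, and $(0,\frac23)$ to $(\frac14,\frac{14}5)$. Both images are interior to the box $[\frac18,\frac35]\times[\frac43,3]$. On this box, monotonicity in each variable gives

$$\tfrac{11}{59}\le b'\le\tfrac{23}{41},\qquad\tfrac{19}{14}\le B'<2.$$

So the side condition holds and the box is mapped into its interior. It is therefore invariant for small $\zeta$.

The error-free short steps lie in $[\frac14,1]$. Before the box is reached, the long steps have

$$(a,|p|)\in\big\{(1,2),\ (\tfrac23,1),\ (2,1),\ (\tfrac{13}9,\tfrac32),\ (\tfrac{61}{25},\tfrac54)\big\}.$$

Afterwards they have $1\le a\le\frac{85}{49}$ and $|p|\le\frac{64}{41}$. Each of these cases lies strictly inside a region of (5.3). □

**Remark 5.3** For the long step and a general odd increasing $p$, the zigzag has an amplitude $\xi$ with $p(\xi)=s$. Its characteristic polynomial is $z^2-Ez+3E-1$, where $E=\xi p'(\xi)/p(\xi)$. It is linearly stable exactly when $0<E<2/3$. A quadratic has $E=1$, and then both roots have modulus $\sqrt2$. In our model the saturated kink lowers $E$ to $1/2$.

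### 5.2 *The trapping theorem*

Let $e,v\in\mathbb E$ be orthonormal, let $\lambda,\mu,D>0$, and let $\bar\xi\in\mathbb R$. For a start $X_0$, put

$$\xi(X)=\frac\lambda\mu\langle e,X\rangle+\bar\xi,\qquad\xi_0=\xi(X_0),$$

$$\mathcal V=\big\{X\in\mathcal M:\ |\xi(X)|\le|\xi_0|+1,\ \|(\mathrm{Id}-ee^{\top})(X-X_0)\|\le D\big\}.$$

**Theorem 5.4** For each rule there is $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$, let Assumption 3.1 hold, and let $\psi$ be a $C^1$ function satisfying

$$\|\operatorname{grad}\psi(X)-\mu(p(\xi(X))e+sv)\|\le\eta\mu\qquad(X\in\mathcal V).\tag{5.5}$$

Suppose that

$$|\xi_0|\ge C_0,\qquad\beta\mu\xi_0^2/\lambda\le\eta,\qquad\alpha_{\min}\le\frac1{8\lambda},\qquad\alpha_{\max}\ge\frac3\lambda,$$

and that the first line search reaches a trial step in $I/\lambda$. If the stopping tolerance is below $(s-\eta)\mu$, then the inner solver takes at least

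$$N=\Big\lfloor\frac{\lambda D}{3s\mu}\Big\rfloor$$

steps, and $X_0,\dots,X_N\in\mathcal V$.

*Proof.* Constants in $O(\cdot)$ depend only on the rule. By (5.5), the solver cannot stop in $\mathcal V$.

Put $\xi_j=\xi(X_j)$. Let $a_0/\lambda$ be the trial step in the statement, and let $a_j=\lambda\bar\alpha_j$ for $j\ge1$. Assume inductively, for some $j<N$, that $\xi_0,a_0,\dots,\xi_j,a_j$ is a $\zeta$-orbit and that the displacement so far orthogonal to $e$ is at most $3sj\mu/\lambda$.

*The trial curve stays in $\mathcal V$.* Let $c(t)=\mathcal R_{X_j}(-ta_jG_j/\lambda)$. Lemma 5.2 gives $a_j\le5/2$ and $\|G_j\|=O(\mu|\xi_0|)$. By Assumption 3.1 and (5.5),

$$\frac\lambda\mu c'(t)=-a_j\big(p_je+sv+O(\eta)\big),\qquad\frac1\mu\mathcal TG_j=p_je+sv+O(\eta).\tag{5.6}$$

In particular, $\xi(c(t))=\xi_j-ta_jp_j+O(\eta)$. Appending the exact value $\xi_j-a_jp_j$ to the orbit shows, by Lemma 5.2, that its modulus is at most $|\xi_0|$. Hence $|\xi(c(t))|\le|\xi_0|+1$.

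The displacement along $c$ orthogonal to $e$ is at most $(\frac52s+O(\eta))\mu/\lambda\le3s\mu/\lambda$. Thus $c([0,1])\subset\mathcal V$.

*The trial step is accepted.* Since $|\chi|\le1$,

$$|p(\xi(c(t)))-(1-ta_j)p_j|\le2+O(\eta).$$

Integrating $\langle\operatorname{grad}\psi(c(t)),c'(t)\rangle$ and using $s\ge2$, we obtain

$$\begin{aligned}\frac{\lambda}{\mu^2a_j}\big(\psi(X_j)-\psi(c(1))\big)&\ge\Big(1-\frac{a_j}2\Big)p_j^2-2|p_j|+s^2-O(\eta(1+|p_j|))\\&\ge\frac{p_j^2+s^2}8+Q(a_j,p_j)-O(\eta(1+|p_j|)).\end{aligned}$$

We have $Q(a_j,p_j)>0$ and $\|G_j\|^2/\mu^2=p_j^2+s^2+O(\eta(1+|p_j|))$. For small $\eta_0$, the right-hand side is therefore at least $\|G_j\|^2/(10\mu^2)$. So (4.3) holds and $X_{j+1}=c(1)$.

*The orbit extends.* By (5.6), condition (5.1) holds. Lemma 5.2 then gives $\xi_{j+1}\notin J$. Since $|p_j|\ge19/20$ and $a_j\ge1/100$, we have $1\le h_j=O(1)$. Consequently,

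$$\frac\lambda\mu u_j=-a_j(p_je+sv)+O(\eta),\qquad\frac1\mu y_j=-h_ja_jp_je+O(\eta).$$

It follows that $\langle u_j,y_j\rangle>0$ and

$$\lambda t^L=\frac{1+s^2/p_j^2}{h_j}\big(1+O(\eta/|p_j|)\big),\qquad\lambda t^S=\frac1{h_j}\big(1+O(\eta/|p_j|)\big).$$

For small $\eta_0$ this is (5.2). By Lemma 5.2 the selected step lies in $[\frac18,\frac52]/\lambda$, so the safeguards do not change it. This completes the induction. □

### 5.3 *The complexity of MIALM*

In this subsection we fix a rule and the following parameters:

- $\rho_0\ge1$, $\sigma>1$, $\tau\in(0,1)$, and a multiplier box containing $[-1,1]^m$;
- tolerances $\epsilon_k=\epsilon_0q^k$ with $q\in(0,1)$;
- $\omega\in(0,\frac12]$ and $\alpha_{\rm init},\alpha_{\max}>0$;
- $\alpha_{\min}=\omega_0/\rho_k$ in iteration $k$, where $\omega_0\in[0,1]$.

Constants may depend on these parameters and on $\gamma$.

Let $\mathcal P$ be the class of problems (1.1), together with starts $X^0$, that satisfy the following conditions. The manifold is compact, with $\beta\le1$. Both $f$ and $\nabla f$ are 1-Lipschitz on $\mathbb E$. The function $g$ is convex and 2-Lipschitz. Finally, $\|\mathcal A\|\le1$ and $F(X^0)-\min_{\mathcal M}F\le1$.

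**Theorem 5.5** There are $c,C>0$ such that, for every sufficiently large $K$ and every $n\ge3$, there exist a problem (1.1) and a nonempty open set $\mathcal U$ of starts with the following properties.

(a) $\mathcal M$ is a sphere in $\mathbb R^n$ of radius $\Theta(q^{-K})$, $f$ is linear, and $g$ is a weighted $\ell_1$ distance on $\mathbb R^4$. Every start in $\mathcal U$ gives a member of $\mathcal P$.

(b) From every start in $\mathcal U$, we have $X^K=\dots=X^0$, and iteration $K$ takes at least $N_K=\lceil c\sigma^Kq^{-2K}\rceil$ inner steps. Neither $X^0$ nor any of the first $N_K$ inner iterates is an $\epsilon$-KKT point for $\epsilon\le c\max\{q^K,\sigma^{-K}\}$.

(c) If $\delta\in(0,1)$ and $n\ge C\sigma^{2K}q^{-4K}\log(4/\delta)$, a uniformly random start lies in $\mathcal U$ with probability at least $1-\delta$.

*Proof.* The four terms of $g$ will cancel until iteration $K$. One multiplier then saturates, and the remaining force sends the iterate into the trap.

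*Step 1: the instance.* Put

$$\rho=\rho_0\sigma^K,\quad S_k=\sum_{i=0}^k\rho_0\sigma^i,\quad\mu=\frac{\epsilon_K}{s\sqrt q},\quad R=\frac1{4s\mu}.$$

Fix $P\ge\max\{C_0+2,\ \sigma+2,\ 2s(s+1)+2\}$ and $0<\eta\le\eta_0$ with $\eta<s(1-\sqrt q)$. We then choose a small constant $\eta_1>0$, and finally take $K$ large. Below, $o(1)$ refers to $K\to\infty$.

For large $K$ there is $\ell>0$ with $\ell^2\in(\omega/82,1/82]$ such that $\lambda:=\ell^2\rho$ satisfies

$$\lambda\alpha_{\rm init}\omega^i=1\quad\text{for some integer }i\ge0.\tag{5.7}$$

Set $d=1/(2\ell S_K)$ and $d'=(P-\frac{19}{20})\mu/\lambda$. Since $\lambda d\ge\ell(\sigma-1)/(2\sigma)$, we have $\mu/\lambda=o(d)$.

Let $\mathcal M$ be the sphere of radius $R$. Take orthonormal $e,v$ and write $x=\langle e,X\rangle$. Define

$$f(X)=s\mu\langle v,X\rangle,\qquad(\mathcal AX)_i=c_ix,\qquad g(Y)=\sum_{i=1}^4w_i|Y_i-c_id_i|,$$

with the following data.

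| $i$ | $c_i$ | $d_i$ | $w_i$ |
|---|---|---|---|
| 1 | $\ell$ | $d$ | $\frac12-P\mu/\ell$ |
| 2 | $\ell$ | $-d$ | $1$ |
| 3 | $\sqrt{40}\,\ell$ | $-d'$ | $\mu/c_3$ |
| 4 | $\sqrt{40}\,\ell$ | $d'$ | $\mu/c_3$ |

Let

$$\mathcal U=\{X\in\mathcal M:\ S_K|x|<\eta_1\mu,\ |\langle v,X\rangle|<\eta_1R\}.$$

We have $\|\mathcal A\|^2=82\ell^2\le1$, $\sum_i w_i^2\le4$ and $\beta=12s\mu=o(1)$. The oscillation of $f$ on $\mathcal M$ is $1/2$, and $g(\mathcal AX)=o(1)$ on $\mathcal U$. This proves (a). Part (c) follows by applying the standard bound $\Pr(|\langle e,X\rangle|\ge tR)\le2\exp(-nt^2/2)$ to $e$ and to $v$.

*Step 2: iterations $k<K$.* Fix $X^0\in\mathcal U$, with coordinate $x_0$, and put $r_i=c_i(x_0-d_i)$. We claim that, for $k<K$,

$$X^{k+1}=X^0,\qquad-\bar Z_i^{k+1}=[S_kr_i]_{w_i},\qquad\rho_{k+1}=\rho_0\sigma^{k+1}.\tag{5.8}$$

Assume this for the earlier indices. By (3.1),

$$\nabla\psi_k(X^0)=s\mu v+e\sum_ic_i[S_kr_i]_{w_i}.$$

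Suppose first that $x_0=0$. Terms 3 and 4 then cancel. Terms 1 and 2 also cancel, because $\ell dS_{K-1}=\frac12-\lambda d/\ell\le w_1$. The sum is $S_k$-Lipschitz in $x_0$, so for every start in $\mathcal U$,

$$\|\operatorname{grad}\psi_k(X^0)\|\le(s+\eta_1)\mu<s\mu/\sqrt q=\epsilon_{K-1}\le\epsilon_k.$$

No inner step is taken. The multiplier formula follows from (4.1), and the box is inactive since $w_i\le1$.

Component $i$ of $\mathcal AX^{k+1}-Y^{k+1}$ is $([S_kr_i]_{w_i}-[S_{k-1}r_i]_{w_i})/\rho_k$, where $S_{-1}=0$. Its modulus is at most $|r_i|$, with equality for $i=2$. Since $x_0$ and $d'$ are $o(d)$, the residual has maximum norm $\ell d(1+o(1))$, uniformly in $k<K$. The initial residual is zero. Hence (4.2) fails in each of these iterations, which proves (5.8).

*Step 3: the subproblem at iteration $K$.* Write $\psi_K(X)=s\mu\langle v,X\rangle+H(x)$ and $S=S_{K-1}$. The function $H$ is convex, and

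$$H'(x)=\sum_ic_i\big[\rho c_i(x-d_i)+[Sr_i]_{w_i}\big]_{w_i}.$$

Put $\xi=\lambda x/\mu+P-1$, so that $|\xi_0-(P-1)|\le\eta_1$. Take $D=\eta_1R$. Whenever $|\xi|\le\xi_0+1$, we have $-2P\mu\le\lambda x\le2\mu$. On this interval the four terms are as follows.

- The argument of term 1 is at most $-\frac12+3\mu/\ell\le-w_1$. The term equals $-\ell/2+P\mu$.
- The argument of term 2 is $\frac12+\rho\ell x+S\ell x_0\in(-1,1)$. The term equals $\ell/2+\lambda x+S\ell^2x_0$.
- Multipliers 3 and 4 are saturated, because $40\ell^2S(d'-|x_0|)\ge40(P-2)\mu/\sigma\ge\mu$. Term 3 therefore equals $\mu[40\xi+3]_1$. Since $x<d'$, term 4 equals $-\mu$.

With $\chi(\xi)=[40\xi+3]_1$, summation gives

$$|H'(x)-\mu p(\xi)|\le\eta_1\mu.\tag{5.9}$$

On $\mathcal V$ we have $|\langle v,X\rangle|\le2\eta_1R$. The normal component of $\nabla\psi_K$ thus has norm at most $(2s\eta_1+o(1))\mu$, and (5.5) follows. For large $K$, the conditions of Theorem 5.4 on $\xi_0$, $\beta$ and the safeguards hold as well.

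*Step 4: the first line search.* By (5.7) and $\omega\le1/2$, every trial step before $1/\lambda$ is $a/\lambda\le\alpha_{\rm init}$ with $a\ge2$. We show that each one increases $\psi_K$.

Such a trial displaces the point by $-a(\mu/\lambda)(Pe+sv+W)$, where $\|W\|\le1/10$. Measure function values in units of $\mu^2/\lambda$. The linear part of $\psi_K$ falls by at most $s(s+1)a$.

The new value of $\xi$ lies to the left of $-\xi_0$ by at least

$$a(P-\tfrac1{10})-2\xi_0\ge\tfrac45a.$$

By (5.9), $H$ falls by at most $1$ between $\xi_0$ and $-\xi_0$. By convexity it then rises at rate at least $P-1$. The net increase of $\psi_K$ is at least

$$\tfrac45a(P-1)-1-s(s+1)a>0.$$

So the search reaches the step $1/\lambda$. Since $\epsilon_K=\sqrt q\,s\mu<(s-\eta)\mu$, Theorem 5.4 applies. It gives at least

$$\Big\lfloor\frac{\eta_1\lambda}{12s^2\mu^2}\Big\rfloor=\Omega(\sigma^Kq^{-2K})$$

steps whose iterates lie in $\mathcal V$.

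*Step 5: the KKT residual in $\mathcal V$.* Let $X\in\mathcal V$ and $-Z\in\partial g(Y)$. Then $\nabla f-\mathcal A^*Z=s\mu v+te$ for some $t$. The component of $X$ in $\operatorname{span}\{e,v\}$ has norm at most $R/2$, so

$$\|\operatorname{Proj}_X(\nabla f-\mathcal A^*Z)\|\ge\tfrac12\max\{s\mu,|t|\}.$$

Also $|x|\le d/2$. If $\|\mathcal AX-Y\|<\ell d/2$, then $Y_2>c_2d_2$ and hence $-Z_2=1$. In that case $t\ge\ell-\ell w_1-2\mu\ge\ell/2$.

The larger of the two residuals in Definition 3.2 is therefore at least $s\mu/2=\Omega(q^K)$. It is also at least $\min\{\ell d/2,\ell/4\}=\Omega(\sigma^{-K})$. This proves (b). □

The matching upper bound uses the usual descent argument.

**Proposition 5.6** If the line search is monotone and $\omega_0>0$, then on every member of $\mathcal P$ iterations $0,\dots,K$ take $O(\sigma^Kq^{-2K})$ inner steps in total.

*Proof.* By (4.1), $\|\bar Z^k\|\le2$. Hence $|\psi_k-F|\le6/\rho_k$. Moreover, $\nabla\psi_k$ is $(1+\rho_k)$-Lipschitz and has norm at most 3. For $\|U\|\le1$, Assumption 3.1 gives

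$$\psi_k(\mathcal R_X(U))\le\psi_k(X)+\langle\operatorname{grad}\psi_k(X),U\rangle+7\rho_k\|U\|^2.$$

Every trial step at most $1/(8\rho_k)$ therefore passes (4.3). So accepted steps are $\Omega(1/\rho_k)$, and each lowers $\psi_k$ by $\Omega(\epsilon_k^2/\rho_k)$.

Monotonicity gives $F(X^{k+1})\le F(X^k)+12/\rho_k$, and thus

$$\psi_k(X^k)-\min_{\mathcal M}\psi_k\le1+12\sum_{i\le k}\rho_i^{-1}.$$

Since $\rho_k/\rho_i\le\sigma^{k-i}$, iteration $k$ takes $O(\sigma^k\epsilon_k^{-2})$ steps. Summing over $k$ proves the claim. □

**Corollary 5.7** For the parameters of this subsection, let $\vartheta=\log\sigma/\log(1/q)$. The worst-case number of inner steps that MIALM needs on $\mathcal P$ to reach an $\epsilon$-KKT point is

$$\Omega\big(\epsilon^{-\max\{2+\vartheta,\ 1+2/\vartheta\}}\big).$$

The bound holds with probability at least $1-\delta$ from a uniformly random start, in dimension $\operatorname{poly}(1/\epsilon)\log(4/\delta)$. It is tight if the line search is monotone, $\omega_0>0$ and the penalty is raised at every iteration.

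*Proof.* In Theorem 5.5, take the largest $K$ with $c\max\{q^K,\sigma^{-K}\}\ge\epsilon$. If $\vartheta\ge1$, then $q^K\asymp\epsilon$ and $N_K\asymp\epsilon^{-2-\vartheta}$. If $\vartheta\le1$, then $\sigma^{-K}\asymp\epsilon$ and $N_K\asymp\epsilon^{-1-2/\vartheta}$.

For tightness, (4.1) shows that $X^{k+1}$ is a $\max\{\epsilon_k,4/\rho_k\}$-KKT point. Now use $\rho_k=\rho_0\sigma^k$ and Proposition 5.6. □

The exponent equals 3 when $\sigma q=1$ and exceeds 3 otherwise.

## 6. Test problems

The instance of Theorem 5.5 depends on the parameters of the method. The trap also appears in the first subproblem of two standard models. In this section the tolerance is at most 1, and

$$\rho\ge40\lambda,\qquad\lambda\alpha_{\rm init}\in I,\qquad\alpha_{\min}\le\frac1{8\lambda},\qquad\alpha_{\max}\ge\frac3\lambda.\tag{6.1}$$

We apply Theorem 5.4 with $\mu=1$, $\eta=\eta_0$, $\xi=\lambda x-\frac3{40}$ and $\chi(\xi)=[\rho x]_1$. The bound $\rho\ge40\lambda$ places the transition zone of $\chi$ inside $J$.

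### 6.1 *Test problem 1: a lasso in two variables*

Take $\mathcal M=\mathbb R^2$, $\mathcal A=\mathrm{Id}$, $\lambda\ge1$ and

$$f(x,z)=\frac\lambda2x^2-\frac3{40}x+\frac{\eta_0}4z^2,\qquad g(x,z)=|x|+s|z|.$$

For $\rho=40\lambda$, the gradient of $\psi=f+M_\rho$ has Lipschitz constant $L=41\lambda$. The condition number is $\kappa=82\lambda/\eta_0$, and (6.1) admits the first step $1/L$.

**Theorem 6.1** Under (6.1), from every $(x_0,z_0)\in[-1,1]^2$ with $|x_0|\ge(C_0+1)/\lambda$, the inner solver takes at least $\lfloor\lambda|z_0|/(6s)\rfloor$ steps. In particular, for $\rho=40\lambda$ and a uniformly random start in the square, the expected number of steps is $\Omega(\kappa)$.

*Proof.* We may assume that $\lambda|z_0|\ge6s$. Take $e=(1,0)$, $v=(0,\operatorname{sign}z_0)$ and $D=|z_0|/2$. On $\mathcal V$ we have $s/\rho\le|z|\le3/2$, so

$$\nabla\psi=p(\xi)e+sv+(0,\eta_0z/2).$$

This gives (5.5). Since $\beta=0$ and $|\xi_0|\ge C_0$, Theorem 5.4 proves the first claim. For large $\lambda$, the expectation is at least $(1-(C_0+1)/\lambda)(\lambda/(12s)-1)$. □

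Gradient descent with the constant step $1/L$ reaches tolerance 1 in $O(\kappa)$ steps on this problem. Indeed, its error in $x$ contracts by the factor $40/41$, while $|z|$ falls by at least $s/L$ per step until it enters the quadratic zone. So BB steps gain at most a constant factor on average.

The slowness comes from the step rule. Since $\psi$ is separable, two suitably chosen gradient steps find its minimizer: the first solves for $x$ and the second for $z$.

### 6.2 *Test problem 2: SPCA*

Let $\bar X=(1,1,0)/\sqrt2$, $v=(1,-1,0)/\sqrt2$, $e=(0,0,1)$ and $w=sv-\frac3{40}e$. Define

$$\Sigma=\Big(\frac\lambda2+1\Big)\mathrm{Id}-\frac\lambda2ee^\top-\frac12(\bar Xw^\top+w\bar X^\top).$$

For large $\lambda$ this matrix is positive definite, by diagonal dominance in the basis $\bar X,v,e$. Consider the minimization of $-X^\top\Sigma X+\|X\|_1$ on the unit sphere. For SPCA, Deng & Peng (2023) use the initial penalty $\lambda_{\max}(\Sigma)^2/2$, which exceeds $40\lambda$ for large $\lambda$.

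**Theorem 6.2** There is $\eta_1>0$ such that, under (6.1) and for all large $\lambda$, the first subproblem takes $\Omega(\lambda)$ steps from every start satisfying

$$\|X_0-\bar X\|\le\eta_1,\qquad(C_0+1)/\lambda\le|\langle e,X_0\rangle|\le\eta_1/\sqrt\lambda.$$

*Proof.* Put $x=\langle e,X\rangle$ and $D=\eta_1$. On the sphere, the smooth term equals $\frac\lambda2x^2+\langle\bar X,X\rangle\langle w,X\rangle$ up to a constant.

On $\mathcal V$ we have $\|X-\bar X\|=O(\eta_1)$ and $|x|\le2\eta_1/\sqrt\lambda$. The first two coordinates contribute $\sqrt2\bar X$ to the gradient of the envelope. Hence

$$\operatorname{grad}\psi=\operatorname{Proj}_X\big(p(\xi)e+sv+\sqrt2\bar X+O(\eta_1)\big)=p(\xi)e+sv+O(\eta_1+\lambda x^2).$$

Both $\lambda x^2$ and $\beta\xi_0^2/\lambda$ are $O(\eta_1^2)$. For small $\eta_1$, Theorem 5.4 gives at least $\lfloor\eta_1\lambda/(3s)\rfloor$ steps. □

## 7. Conclusions

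The Moreau envelope makes the BB method applicable to the subproblems of MIALM, but it does not preserve the method's behaviour on quadratics. A smoothed kink can stabilize an oscillation that the line search never interrupts. For the rules and parameters treated here, BB steps can therefore be no faster in order than a constant step, even from a random start, and MIALM cannot improve on $\epsilon^{-3}$ in the worst case.

These are lower bounds for specific algorithms. They do not cover rules with longer memory, randomized steps, or a first step chosen by exact line search. Whether such changes give a better guarantee for all Moreau envelope subproblems is not settled here.
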